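# Message and State Cooperation in a Relay Channel: A Short Proof by Guessing the Unsent Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main achievability result of Li, Simeone and Yener is given a short proof. It concerns a discrete memoryless relay channel in which an i.i.d. state is seen only by the relay, strictly causally, and the source and the relay confer over two links of finite capacity. The full rate is obtained, for all link capacities and all admissible distributions. In each block, the relay joins its message bits and its latest state description into one string, transmits the prefix that fits, and drops the rest. The destination guesses the dropped bits, at a cost of one message bit each. The three terms of the rate follow by counting these bits. The proof is self-contained. It involves no error analysis over sequences of compression indices, no Fourier–Motzkin elimination and no decodability constraint to be removed afterwards. It also covers the Gaussian model with positive powers, state variance and compression-noise variance.

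## I. Introduction

Interference in a wireless network is often easier to measure near a transmitter than at the intended receiver. The measurement, however, becomes available only after the interference has acted. This leads to channels whose state is known strictly causally at some encoders. Such knowledge does not enlarge the capacity of a memoryless point-to-point link with i.i.d. state. Lapidoth and Steinberg [2] showed that it can help on a multiple access channel (MAC), because the encoders can describe past states to the receiver.

Li, Simeone and Yener [1] studied this effect in a relay channel where only the relay sees the state, and where the source and the relay are joined by conferencing links [3]. Their main result is the achievable rate $R_2$ of [1, Proposition 2]. It dominates their other rate $R_1$, and it supplies the direct parts of their capacity results. Its proof follows noisy network coding [4], a descendant of compress-and-forward [5]. One long message is repeated in all blocks, and error probabilities are summed over all sequences of compression indices. Four auxiliary rates are then removed by Fourier–Motzkin elimination.

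In later work on related models, this decoder was replaced by block-by-block decoders. Wu and Xie [6] and Hou and Kramer [7] attain the noisy network coding rates with short messages and backward decoding. This is the most direct earlier method known to us. It recovers the compression indices, so it needs extra blocks to deliver the last index. It also produces extra rate constraints, which a separate argument must show to be harmless. References [8], [9] meet a constraint of the same kind in cooperative MACs with strictly causal states, and avoid it by non-unique decoding or through a converse. General network achievability theorems are given in [10], [11]. We know of no later proof written specifically for $R_2$.

In this work, the compression index is allowed not to fit through the channel. The bits that do not fit are *left out of the codeword indices altogether*. Each block can then be decoded by three single-user tests, whatever the distribution and the link capacities. The destination tries every value of the omitted bits, and a random outer code singles out the right outcome. The same step disposes of the last compression index.

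The individual tools are known. The codebook has the superposition structure of [1], [3]. Backward decoding is due to Willems [12], and it is used without binning in [7]. Threshold decoding goes back to Shannon [13], and compression by rejection sampling appears in [14]. That a bit of side information is worth at most one message bit is folklore; Cover and Kim [15] use list decoding to exhibit a one-for-one exchange in a relay channel. The compress-and-forward rate is written as a mutual information minus a deficit in [6, eq. (3)], where it comes from joint decoding (see also [16]). The contribution here is to realize such a deficit as an unsent suffix of one string, which handles both conferencing links at once.

Section II fixes the model. Section III states the result and compares its proof with earlier ones. Section IV treats the Gaussian model, and Section V concludes. The complete proof is in the Appendix. The converse results of [1] are not revisited.

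*Notation.* Logarithms are to base 2, and $x^+=\max\{x,0\}$. We write $x^i=(x_1,\dots,x_i)$, with $x^0$ empty. Boldface letters are sequences of length $n$, and $p$ applied to them denotes the corresponding product distribution. The concatenation of bit strings $m$ and $t$ is $m\|t$.

## II. System Model

The model is that of [1]. The channel $p(y|s,x,x_R)$ is memoryless, with source input $X$, relay input $X_R$ and output $Y$. The states are i.i.d. with law $p(s)$ and independent of the message. All alphabets are finite, except in Section IV. The source-to-relay and relay-to-source links have capacities $C_{SR},C_{RS}\ge 0$.

**Definition 1.** A code of length $N$ for a message $W$, uniform on $\{1,\dots,M\}$, operates as follows at times $\tau=1,\dots,N$.

1. *Conferencing.* The source sends $T_{SR,\tau}$, a function of $(W,T_{RS}^{\tau-1})$. The relay sends $T_{RS,\tau}$, a function of $(S^{\tau-1},T_{SR}^{\tau-1})$. The alphabets of these symbols satisfy
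$$\sum_\tau\log|\mathcal T_{SR,\tau}|\le NC_{SR},\qquad \sum_\tau\log|\mathcal T_{RS,\tau}|\le NC_{RS}.$$
2. *Encoding.* The input $X_\tau$ is a function of $(W,T_{RS}^{\tau})$, and $X_{R,\tau}$ is a function of $(S^{\tau-1},T_{SR}^{\tau})$.
3. *Decoding.* After time $N$, the destination estimates $W$ from $Y^N$.

We call $R$ achievable if some codes with $M=\lceil 2^{NR}\rceil$ have average error probability tending to zero as $N\to\infty$.

## III. Achievable Scheme

### A. Message and State Cooperation with an Unsent Suffix

**Proposition 1** ([1, Proposition 2]). *Consider the channel of Section II. Let $U$ and $V$ take values in finite sets, and let*
$$p=p(s)\,p(u)\,p(x|u)\,p(x_R|u)\,p(v|s,x_R,u)\,p(y|s,x,x_R).\tag{1}$$
*Then every $R$ with $0\le R<R_2(p)$ is achievable, where*
$$R_2(p)=\min\left\{\begin{array}{l}I(X;Y|X_R,V,U)+C_{SR},\\ I(X,X_R,V,U;Y)-I(V;S|X_R,U),\\ I(X,X_R,V;Y|U)+C_{SR}+C_{RS}-I(V;S|X_R,U)\end{array}\right\}.\tag{2}$$
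*Hence so is every nonnegative rate below $R_2=\sup_p R_2(p)$.*

To see what (2) counts, group the variables into three layers,
$$Z_1=U,\qquad Z_2=(X_R,V),\qquad Z_3=X,$$
and put
$$I_0=I(V;S|X_R,U),\qquad I_i=I(Z_i;Y|Z^{i-1}),\quad i=1,2,3.$$
By the chain rule, the three terms in (2) are
$$I_3+C_{SR},\qquad I_1+I_2+I_3-I_0,\qquad C_{SR}+C_{RS}+I_2+I_3-I_0.$$
Therefore
$$R_2(p)=C_{SR}+I_3-\Delta,\qquad \Delta=\big(C_{SR}+I_0-\min\{I_1,\,C_{SR}+C_{RS}\}-I_2\big)^+.\tag{3}$$

*Sketch of Proof.* Count bits per channel use. In each block the source has $C_{SR}+I_3$ fresh bits. It puts $I_3$ of them on $X$ and passes the others to the relay. The relay appends its $I_0$-bit description of the previous block's state, which gives a string of $C_{SR}+I_0$ bits. Conferencing lets both nodes know up to $C_{SR}+C_{RS}$ leading bits of this string. The first $\min\{I_1,C_{SR}+C_{RS}\}$ bits are sent jointly on $U$, and the next $I_2$ are sent on $X_R$. This leaves $\Delta$ bits unsent, and guessing them lowers the rate by $\Delta$. The Appendix gives the full argument. ∎

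**Remark 1.** The first term of (2) is the rate when the whole string fits. The second applies when bits are dropped and the common layer is limited by the channel. The third applies when bits are dropped and that layer is limited by the conferencing links. One construction covers all three situations. □

**Example 1.** Take the channel $Y=X\oplus X_R\oplus S$ of [1, Example 1], with $C_{SR}=C_{RS}=0$, $S\sim\mathrm{Bernoulli}(0.1)$ and independent $\mathrm{Bernoulli}(0.15)$ inputs. Let $U$ be constant and $V=S$. Then $I_0\approx0.469$, $I_2\approx0.276$ and $I_3\approx0.610$. Thus $\Delta\approx0.193$, so about two fifths of each description is never sent. The rate is $I_3-\Delta\approx0.417$, the value found in [1].

### B. Comparison of Achievable Rates and Proofs

As observed in [1, Proposition 3], the other rate of [1] is a consequence.

**Corollary 1.** *Suppose that $p(v|s,x_R,u)=p(v|s)$ in (1). Then every nonnegative rate below*
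$$\min\left\{\begin{array}{l}I(X;Y|X_R,V,U)+C_{SR},\\ I(X,X_R;Y|V)-I(V;S|Y),\\ I(X,X_R;Y|V,U)+C_{SR}+C_{RS}-I(V;S|Y)\end{array}\right\}\tag{4}$$
*is achievable. This covers the rate $R_1$ of [1, Proposition 1], which is a constrained maximum of (4).*

*Proof.* Here $V\leftrightarrow S\leftrightarrow Y$ is a Markov chain, and $(S,V)$ is independent of $(U,X_R)$. Hence $I(V;S|Y)=I_0-I(V;Y)$ and $I(V;Y)\le I(V;Y|U)$. By the chain rule, each term of (4) is at most the corresponding term of (2). ∎

**Remark 2.** The table shows which steps disappear. Its middle column describes the method of [6], [7] in the networks treated there.

| Step | Proof in [1] | Backward decoding [6], [7] | This paper |
|---|---|---|---|
| Wrong codewords | Sum over index sequences, with three message classes and three further cases per block | Union over subsets of wrong indices | One bound, (8), for all layers |
| Description too long to decode | Absorbed in that sum | Extra constraints, later shown harmless | Suffix is guessed |
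| Last description | Absorbed in that sum | Extra blocks with their own code | Guessed in the same step |
| Final rate | Fourier–Motzkin elimination | Argument changing the compressions or the decoded set | Bit count (3) |

The proof also uses no covering, packing or typicality lemma. Its probabilistic tools are the weak law of large numbers, Markov's inequality and the union bound. The saving is in the analysis only, since the decoder still performs an exponential search. □

## IV. Gaussian Model

Now let $Y=X+X_R+S+\Xi$. The state $S$ and the noise $\Xi$ are independent zero-mean Gaussian variables, i.i.d. over time, with variances $P_S>0$ and $N_0\ge0$. The inputs have average power limits $P,P_R>0$. The same proof yields the rate of [1, Proposition 10], with no need to quantize the alphabets.

**Proposition 2.** *For $\alpha,\beta\in[0,1]$ and $P_Q>0$, let*
$$\begin{aligned}\sigma_0^2&=P+P_R+2\sqrt{\alpha\beta PP_R}+P_S+N_0, &\sigma_2^2&=(1-\alpha)P+\sigma_3^2,\\ \sigma_1^2&=(1-\alpha)P+(1-\beta)P_R+P_S+N_0, &\sigma_3^2&=N_0+\frac{P_SP_Q}{P_S+P_Q}.\end{aligned}$$
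*Every nonnegative rate below (3) is achievable, with $I_0=\frac12\log(1+P_S/P_Q)$ and $I_i=\frac12\log(\sigma_{i-1}^2/\sigma_i^2)$ for $i=1,2,3$.*

*Proof.* As in [1], take
$$X=\sqrt{\alpha P}\,U+\tilde X,\qquad X_R=\sqrt{\beta P_R}\,U+\tilde X_R,\qquad V=S+Q.$$
Here $U,\tilde X,\tilde X_R,Q$ are zero-mean Gaussian, independent of each other and of $(S,\Xi)$, with variances $1$, $(1-\alpha)P$, $(1-\beta)P_R$ and $P_Q$. Given $Z^i$, the output is Gaussian with variance $\sigma_i^2>0$. This gives the stated informations.

In the Appendix, read the ratios (6) as ratios of densities, and read sums over sequences as integrals. The single-letter log-ratios are quadratic in Gaussian variables, so the weak law applies.

To meet the power limits, generate the codebook with powers $(1-\eta)P$ and $(1-\eta)P_R$. A node whose codeword exceeds its limit sends zeros instead. By the weak law, this adds $o(1)$ to the error probability in Lemma 1. The rest of the proof is unchanged, and we let $\eta\downarrow0$. ∎

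## V. Conclusion

The rate of Li, Simeone and Yener equals the number of fresh bits supplied by the source minus the number of bits that the relay has no room to send. Leaving those bits out and guessing them reduces the proof to three single-user tests in one block and one outer code.

## Appendix: Proof of Proposition 1

Fix $p$ as in (1), a number $\epsilon>0$ and a block length $n$. Define
$$\begin{gathered}c=\lfloor nC_{SR}\rfloor,\qquad c'=\lfloor nC_{RS}\rfloor,\qquad k_0=\lceil n(I_0+2\epsilon)\rceil,\\ k_1=\min\{\lfloor n(I_1-2\epsilon)^+\rfloor,\ c+c'\},\qquad k_i=\lfloor n(I_i-2\epsilon)^+\rfloor\quad(i=2,3).\end{gathered}\tag{5}$$

### A. One Block

**Lemma 1.** *There is a random code of length $n$ for indices $a_i\in\{0,1\}^{k_i}$, $i=1,2,3$, with the following properties.*

1. *The source input is determined by $(a_1,a_3)$, and the relay input by $(a_1,a_2)$.*
2. *After the block, the relay computes a description $t\in\{0,1\}^{k_0}$ from $(a_1,a_2,\mathbf S)$.*
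3. *A decoder given $(\mathbf Y,t)$ returns $(a_1,a_2,a_3)$ except with probability at most $\delta_n$. Here $\delta_n$ does not depend on the indices, and $\delta_n\to0$.*

*Proof.* Define the likelihood ratios
$$L_0=\frac{p(\mathbf v|\mathbf s,\mathbf x_R,\mathbf u)}{p(\mathbf v|\mathbf x_R,\mathbf u)},\qquad L_i=\frac{p(\mathbf y|\mathbf z^{i})}{p(\mathbf y|\mathbf z^{i-1})}\quad(i=1,2,3),\tag{6}$$
where $\mathbf z^i$ lists the sequences of the first $i$ layers. An undefined ratio is set to zero. Let $\theta_0=2^{n(I_0+\epsilon)}$ and $\theta_i=2^{n(I_i-\epsilon)}$ for $i=1,2,3$.

Let $\mathcal A$ be the set of tuples $(\mathbf s,\mathbf u,\mathbf x_R,\mathbf v,\mathbf x,\mathbf y)$ with $L_0\le\theta_0$ and $L_i\ge\theta_i$ for $i=1,2,3$. Under the product law, each $\log L_i$ is a sum of $n$ i.i.d. terms of mean $I_i$. Hence $p(\mathcal A)\to1$.

**Codebook Generation.** For all index values, draw
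$$\begin{aligned}\mathbf U(a_1)&\sim p(\mathbf u), &\mathbf X_R(a_1,a_2)&\sim p(\mathbf x_R|\mathbf U(a_1)),\\ \mathbf X(a_1,a_3)&\sim p(\mathbf x|\mathbf U(a_1)), &\mathbf V(a_1,a_2,t)&\sim p(\mathbf v|\mathbf X_R(a_1,a_2),\mathbf U(a_1)),\end{aligned}$$
using fresh randomness for every draw.

**Encoding.** The nodes send $\mathbf X(a_1,a_3)$ and $\mathbf X_R(a_1,a_2)$. After the block, the relay scans the $2^{k_0}$ words $\mathbf V(a_1,a_2,\cdot)$ in order. It accepts a word with probability $L_0/\theta_0$ if $L_0\le\theta_0$, and rejects it otherwise. The description $t$ is the index of the first accepted word, or the zero string if there is none. The independent uniform numbers used for these decisions are part of the random code.

**Decoding.** The decoder knows $t$. For $i=1,2,3$ in turn, it keeps the indices already found and picks the unique $a_i$ whose codewords give $L_i\ge\theta_i$. If there is no unique such index, it picks the zero string.

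**Analysis of Probability of Error.** Decoding succeeds if the true tuple lies in $\mathcal A$ and no wrong index passes its test when the earlier indices are correct.

*The true tuple.* The sequences $(\mathbf S,\mathbf U,\mathbf X_R,\mathbf X,\mathbf Y)$ have the product law, since the relay's scan does not affect them. Condition on their values, and write $q(\mathbf v)=p(\mathbf v|\mathbf s,\mathbf x_R,\mathbf u)$.

The trials of the scan are then i.i.d. One trial draws and accepts a given $\mathbf v$ with $L_0\le\theta_0$ with probability $q(\mathbf v)/\theta_0$. In particular, a trial ends the scan with probability at most $1/\theta_0$. So this $\mathbf v$ is selected with probability at least
$$\sum_{r=0}^{2^{k_0}-1}\Big(1-\frac1{\theta_0}\Big)^{r}\frac{q(\mathbf v)}{\theta_0}\ \ge\ \big(1-e^{-2^{n\epsilon}}\big)\,q(\mathbf v),\tag{7}$$
where we used $2^{k_0}/\theta_0\ge2^{n\epsilon}$. Summing over $\mathcal A$, the true tuple lies in $\mathcal A$ with probability at least $(1-e^{-2^{n\epsilon}})\,p(\mathcal A)$.

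*Wrong indices.* Consider layer $i$, with correct earlier indices and a wrong $a_i$. The competing sequence $\mathbf Z_i'$ was neither transmitted nor examined in the relay's scan. Given $t$, $\mathbf Y$ and the true $\mathbf Z^{i-1}$, it therefore has law $p(\mathbf z_i|\mathbf Z^{i-1})$. For $i=3$ this uses $p(x|u)=p(x|u,x_R,v)$, which follows from (1). Since
$$\sum_{\mathbf z_i}p(\mathbf z_i|\mathbf z^{i-1})\,p(\mathbf y|\mathbf z^i)=p(\mathbf y|\mathbf z^{i-1}),$$
the competitor's ratio $L_i'$ has mean at most one. Markov's inequality gives
$$\Pr(L_i'\ge\theta_i)\le 2^{-n(I_i-\epsilon)}.\tag{8}$$
By (5), layer $i$ has $2^{k_i}-1\le2^{n(I_i-2\epsilon)}$ wrong indices. We may therefore take
$$\delta_n=1-\big(1-e^{-2^{n\epsilon}}\big)p(\mathcal A)+3\cdot2^{-n\epsilon},$$
which tends to zero. ∎

### B. Chaining the Blocks

Use $b$ blocks, each with an independent copy of the code of Lemma 1. The source holds a data string $D$ of $K=b(c+k_3)$ bits. For block $j$, this string supplies $m_j\in\{0,1\}^c$ and $a_{3,j}\in\{0,1\}^{k_3}$. Let $t_0$ be the zero string of length $k_0$.

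**Encoding.** At the first instant of block $j$, the source sends $m_j$ to the relay, and the relay sends the first $\min\{c',k_0\}$ bits of $t_{j-1}$ to the source. This respects the timing and the link budgets of Definition 1.

The relay forms $m_j\|t_{j-1}$, pads it with zeros to length $k_1+k_2$ if it is shorter, and cuts it into three consecutive pieces:
$$m_j\,\|\,t_{j-1}\ \longrightarrow\ a_{1,j}\,\|\,a_{2,j}\,\|\,h_j.\tag{9}$$
Their lengths are $k_1$, $k_2$ and $(c+k_0-k_1-k_2)^+$. Because $k_1\le c+c'$, the source also knows $a_{1,j}$. The nodes run the block code on $(a_{1,j},a_{2,j},a_{3,j})$, and the relay obtains $t_j$. The suffix $h_j$ is not used.

**Decoding with a hint.** Suppose for now that the destination is told $h=(h_1,\dots,h_b,t_b)$, a string of
$$G=b\,(c+k_0-k_1-k_2)^++k_0$$
bits. For $j=b,\dots,1$, it applies the block decoder to $(\mathbf Y_j,t_j)$. It then uses $h_j$ to read (9) from right to left, which yields $m_j$ and $t_{j-1}$. Denote the resulting estimate of $D$ by $\psi(h)$. This procedure produces an output for every $G$-bit string $h$, right or wrong.

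**Analysis of Probability of Error.** The indices of block $j$ depend only on $D$ and the earlier blocks. They are thus independent of the code, the states and the channel noise of block $j$. By Lemma 1, the block decoder fails on the true $(\mathbf Y_j,t_j)$ with probability at most $\delta_n$. If it fails in no block, backward induction gives $\psi(h)=D$ for the true hint. This has probability at least $1-b\delta_n$.

### C. Removing the Hint

Draw $D(1),\dots,D(M)$ uniformly from $\{0,1\}^K$, independently of each other and of everything else. To send $w$, use $D(w)$ as the data string. The destination, which has no hint, forms the list
$$\mathcal L=\{\psi(h):h\in\{0,1\}^G\}$$
and looks for a unique $w$ with $D(w)\in\mathcal L$.

The transmitted string is in $\mathcal L$ with probability at least $1-b\delta_n$. Every other $D(w')$ is independent of $\mathcal L$, and so belongs to it with probability at most $2^{G-K}$. Hence
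$$\Pr(\text{error})\le b\,\delta_n+M\,2^{G-K}.\tag{10}$$
Some realization of the block codes and the strings $D(w)$ does at least as well as this average. That realization is a deterministic code in the sense of Definition 1.

It remains to count bits. By (5) and (3),
$$\begin{aligned}\lim_{n\to\infty}\frac{K-G}{nb}&\ge(C_{SR}+I_3-2\epsilon)-(\Delta+6\epsilon)-\frac{I_0+2\epsilon}{b}\\&=R_2(p)-8\epsilon-\frac{I_0+2\epsilon}{b}.\end{aligned}$$
Given $0\le R<R_2(p)$, fix $\epsilon$ and $b$ so that the last expression exceeds $R$. For total length $N$, take $n=\lfloor N/b\rfloor$ and $M=\lceil2^{NR}\rceil$, and ignore the fewer than $b$ remaining channel uses. Both terms of (10) tend to zero as $N\to\infty$, so $R$ is achievable. ∎
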